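# The exact worst-case rate of the nonmonotone MBFGS method at a nondegenerate minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Zhang combined the MBFGS method with a nonmonotone Armijo search that has memory $M$ and demands an extra decrease $\delta_2\|s_k\|^2$. We determine how the rate depends on $M$ at a minimizer where the Hessian is Hölder continuous and has least eigenvalue $\lambda>0$. There is an explicit threshold $T_M$, of order $M^2$. If $2\delta_2/\lambda<T_M$, every run that converges to the minimizer does so Q-superlinearly. If $2\delta_2/\lambda>T_M$, the convergence is only linear for an open set of initial points and matrices. Outside a discrete set of values of $\delta_2/\lambda$, we find the worst Q-factor over all such initial data exactly. Well above the threshold it is $1-\Theta((M+1)\lambda/\delta_2)$. For $M\ge1$ we also prove that the stepsizes of a run converging to the minimizer are eventually constant, unless one of two explicit resonances occurs.

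*MSC:* 90C30; 90C53; 65K05

*Keywords:* Nonmonotone line search; MBFGS method; Superlinear convergence; Q-factor

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. We are concerned with the speed of a quasi-Newton method for the problem

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

Li and Fukushima [10] modified the BFGS update to obtain global convergence without convexity. Under the usual local assumptions their method (MBFGS) is also superlinearly convergent. Zhou and Zhang [15] equipped it with a nonmonotone search in the manner of Grippo et al. [7]. They take the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which

$$f(x_k+\alpha d_k)\le\max_{0\le j\le\min(k,M)}f(x_{k-j})+\delta_1\alpha g_k^Td_k-\delta_2\|\alpha d_k\|^2, \tag{1.2}$$

and prove that $\liminf\|g_k\|=0$ when the level set is bounded and $g$ is Lipschitz. Grippo and Sciandrone [8] had used a test of this form for the Barzilai–Borwein method.

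No rate is given in [15], and the table of results there has a curious feature. On several problems the method backtracks three or more times per iteration on average, over hundreds of iterations. Raising $M$ from 0 to 3 or 5 cures some of these problems and leaves others slow. Zhou and Zhang describe the choice of $M$ as important and difficult. This suggests a question: *does superlinear convergence survive the last term of (1.2), and how much memory does it need?*

The results that we know of do not answer it. The classical superlinear theory [2,4,10] and its recent nonasymptotic versions [9,14] treat monotone searches without that term. For max-type searches, Dai [3] proved R-linear convergence on uniformly convex functions. Qian et al. [13] did so for a framework with a quadratic term, under a Kurdyka–Łojasiewicz condition. Rates with constants independent of $M$ are obtained for an abstract class of methods in [16]. These are upper bounds, and they do not improve as $M$ grows. Closest in spirit is the work of Panier and Tits [12], who used a short fixed memory to keep unit steps in SQP methods. For (1.2), no fixed memory is enough.

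Let $x^*$ be a minimizer at which the Hessian is Hölder continuous and has least eigenvalue $\lambda>0$, and put $\tau^*=2\delta_2/\lambda$. Section 2 defines explicit numbers $T_M$ and $a_M(\tau^*)\in\{1,\rho,\rho^2,\dots\}$, with

$$5\rho^2M^2\le 1+T_M\le 9(M+1)^2.$$

We prove the following.

- Every run converging to $x^*$ has Q-factor at most $1-a_M(\tau^*)$, which is zero when $\tau^*<T_M$ (Theorem 4.1).
- When $\tau^*>T_M$, superlinear convergence fails on an open set of pairs $(x_0,B_0)$. Outside a discrete set of values of $\tau^*$, the factor $1-a_M(\tau^*)$ is attained on such a set. Under further conditions it is attained with $B_0=I$ (Theorem 4.3).
- If $f$ is bounded below, $g$ is $\Lambda$-Lipschitz and $1+2\delta_2/\Lambda>9(M+1)^2$, then no choice of descent directions makes $f(x_k)-\inf f$ decrease faster than linearly (Theorem 4.4).
- For $M\ge1$, the stepsizes of a run converging to $x^*$ are eventually constant, except in two resonant cases (Theorem 5.2).

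Thus, for fixed $\rho$ and large $\delta_2/\lambda$, the least memory that guarantees superlinear convergence has order $\sqrt{\delta_2/\lambda}$. A much shorter memory still improves the worst-case speed by a factor of order $M+1$. The common advice to weaken nonmonotonicity near a solution (see [1]) is therefore unsuitable for (1.2).

Section 2 states the algorithm, and Section 3 collects local estimates. The main results are proved in Sections 4 and 5. Section 6 compares them with the experiments of [15].

## 2. Algorithm

Write $G=\{1,\rho,\rho^2,\dots\}$. The following is the method of [15], except that we allow any positive definite $B_0$ where [15] takes $B_0=I$.

**Algorithm 2.1** (*Nonmonotone MBFGS method*).

Step 1: Choose $x_0$, a symmetric positive definite $B_0$, constants $\delta_1,\rho\in(0,1)$ and $\delta_2,C,r>0$, and an integer $M\ge0$. Set $k:=0$.

Step 2: Set $d_k=-B_k^{-1}g_k$.

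Step 3: Let $\alpha_k$ be the largest $\alpha\in G$ that satisfies (1.2). Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

Step 4: With $y_k=g_{k+1}-g_k$, set

$$z_k=y_k+C\|g_k\|^rs_k+\max\Big\{0,-\frac{y_k^Ts_k}{\|s_k\|^2}\Big\}s_k, \tag{2.1}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k}. \tag{2.2}$$

Step 5: Increase $k$ by one and return to Step 2.

As long as $g_k\neq0$, the matrices stay positive definite and Step 3 terminates [15]. A *run* is an infinite sequence generated in this way, with $g_k\ne0$ for all $k$.

We now define the numbers that govern the rate. For $\tau\ge0$ let

$$p_\tau(\alpha)=(1-\alpha)^2+2\delta_1\alpha+\tau\alpha^2. \tag{2.3}$$

This function is convex, it is positive for $\alpha\ge0$, and $p_\tau(0)=1$. Call $\alpha\in G\setminus\{1\}$ a *barrier* for $\tau$ if

$$p_\tau(\alpha/\rho)\ge(1-\alpha)^{-2M}.$$

Informally, $M$ Newton steps with stepsize $\alpha$ then leave too little slack for the next larger stepsize to be accepted. The condition is equivalent to $\tau\ge t_M(\alpha)$, where

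$$t_M(\alpha)=\rho^2\,\frac{(1-\alpha)^{-2M}-1}{\alpha^2}+\frac{2\rho(1-\delta_1)}{\alpha}-1. \tag{2.4}$$

Since $t_M(\alpha)\to\infty$ as $\alpha\to0$, each $\tau$ has finitely many barriers. Define

$$T_M=\min_{\alpha\in G\setminus\{1\}}t_M(\alpha),\qquad a_M(\tau)=\begin{cases}1,&\tau<T_M,\\ \text{the least barrier for }\tau,&\tau\ge T_M.\end{cases} \tag{2.5}$$

Then $T_M\ge T_0=1-2\delta_1$. The number $a_M(\tau)$ is nonincreasing in $\tau$ and nondecreasing in $M$.

**Proposition 2.1.** *We have $5\rho^2M^2\le1+T_M\le9(M+1)^2$. Moreover,*

$$a_M(\tau)\ge\frac{2\rho(\rho M+1-\delta_1)}{1+\tau}\quad\text{if }\tau\ge T_M,\qquad a_M(\tau)<\frac{9(M+1)}{1+\tau}\quad\text{if }1+\tau\ge9(M+1)^2. \tag{2.6}$$

**Proof.** With $t=M\alpha$ we have

$$(1-\alpha)^{-2M}-1\ge e^{2t}-1\ge2t+2t^2+\tfrac43t^3\ge\max\{2t,5t^2\}.$$

Inserting this in (2.4) gives both lower bounds.

By convexity, and since $(1+1/M)^{2M}<e^2<8$ for $M\ge1$,

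$$(1-\alpha)^{-2M}\le1+7(M+1)\alpha\qquad\text{for }0<\alpha<\frac1{M+1}. \tag{2.7}$$

For such $\alpha$ we get $1+t_M(\alpha)\le9\rho(M+1)/\alpha$. Suppose that $1+\tau\ge9(M+1)^2$, and let $b=9(M+1)/(1+\tau)\le1/(M+1)$. Then the point of $G$ in $[\rho b,b)$ is a barrier. This gives both upper bounds. □

## 3. Local analysis

**Assumption A.** (1) The function $f$ is twice continuously differentiable near $x^*$, $g(x^*)=0$, and $A=\nabla^2f(x^*)$ is positive definite with least eigenvalue $\lambda$.

(2) There are $L,\nu>0$ such that $\|\nabla^2f(x)-A\|\le L\|x-x^*\|^\nu$ near $x^*$.

This assumption is in force throughout, except in Theorem 4.4. Decreasing $\nu$ if necessary, we suppose that $\nu\le\min\{1,r\}$. Put

$$F_k=f(x_k)-f(x^*),\qquad W_k=\max_{0\le j\le\min(k,M)}F_{k-j}.$$

By (1.2), $W_k$ is nonincreasing. We use the scaled quantities

$$e_k=A^{1/2}(x_k-x^*),\qquad v_k=\frac{e_k}{\|e_k\|},\qquad \varepsilon_k=\|e_k\|^\nu,$$

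$$H_k=A^{1/2}B_k^{-1}A^{1/2},\qquad E_k=H_k-I,\qquad u_k=E_kv_k.$$

The vector $u_k$ measures the deviation of $d_k$ from the Newton direction. The weight of the quadratic term at iteration $k$ is

$$\tau_k=2\delta_2\,v_k^TA^{-1}v_k\le\tau^*=2\delta_2/\lambda.$$

When $x_k$ and $x_{k+1}$ are near $x^*$, we have $y_k^Ts_k>0$, and (2.1) gives

$$\|z_k-As_k\|=O(\varepsilon_k+\varepsilon_{k+1})\|s_k\|. \tag{3.1}$$

We need Theorems 2.1 and 3.2 of Byrd and Nocedal [2].

**Lemma 3.1.** *Let $B_k$ be generated by (2.2) from a symmetric positive definite matrix, with $z_k^Ts_k>0$ for all $k$.*

(i) *Suppose that $\|s_k\|^2/z_k^Ts_k$ and $\|z_k\|^2/z_k^Ts_k$ are bounded, and let $\kappa\in(0,1)$. There are $\beta_1,\beta_2>0$ such that, for every $N$, at least $\kappa N$ of the first $N$ indices $j$ satisfy*

$$\|B_js_j\|\le\beta_1\|s_j\|,\qquad s_j^TB_js_j\ge\beta_2\|s_j\|^2. \tag{3.2}$$

(ii) *If $\sum_k\|z_k-As_k\|/\|s_k\|<\infty$, then $B_k$ and $B_k^{-1}$ are bounded and $\|(B_k-A)s_k\|/\|s_k\|\to0$.*

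The next lemma adapts the usual route to the Dennis–Moré condition [2,4,10] to the search (1.2).

**Lemma 3.2.** *If a run converges to $x^*$, then $\sum\varepsilon_k<\infty$, the matrices $H_k$ and $H_k^{-1}$ are bounded, and $u_k\to0$.*

**Proof.** By (3.1), Lemma 3.1(i) applies from some index $k_0$ on. Take $\kappa=1-1/(2M+2)$, and call $j$ *good* if (3.2) holds. For good $j$,

$$\beta_2\|d_j\|^2\le-g_j^Td_j,\qquad\beta_2\|d_j\|\le\|g_j\|\le\beta_1\|d_j\|.$$

Let $L'$ be a Lipschitz constant of $g$ near $x^*$. For large good $j$, the test (1.2) holds for every $\alpha\le1$ with $(L'/2+\delta_2)\alpha\le(1-\delta_1)\beta_2$. So $\alpha_j$ is bounded away from zero, and $F_{j+1}\le W_j-c\|g_j\|^2$ for some $c>0$. Also $\|x_{j+1}-x^*\|=O(\|g_j\|)$, so that $F_{j+1}=O(\|g_j\|^2)$. Hence there is $\theta<1$ with $F_{j+1}\le\theta W_j$ for all large good $j$.

Divide the indices from $k_0$ on into blocks of length $M+1$. At least half of the first $N$ blocks consist entirely of good indices. If such a block starts at a large index $k$, then $W_{k+M+1}\le\theta W_k$. Therefore $W_k$ tends to zero geometrically, and so does $\varepsilon_k$.

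Lemma 3.1(ii) now applies. It gives the boundedness, and also $Ad_k+g_k=o(\|e_k\|)$. Thus $A^{1/2}d_k=-e_k+o(\|e_k\|)$. On the other hand, Step 2 gives $A^{1/2}d_k=-H_ke_k+o(\|e_k\|)$. Hence $u_k\to0$. □

We next describe a single iteration. Put

$$\eta_k=\|u_k\|+\varepsilon_k,\qquad\omega_k=\|u_k\|^2+\varepsilon_k,\qquad\sigma_k=-\frac{A^{1/2}s_k}{\|A^{1/2}s_k\|},\qquad P_k=I-\sigma_k\sigma_k^T.$$

In Lemmas 3.3 and 3.4, the meaning of "small" and the constants in $O(\cdot)$ depend only on $f$, the parameters, and an upper bound for $\|E_k\|$.

**Lemma 3.3.** *If $\eta_k$ is small, then for $\alpha\in(0,1]$ the test (1.2) takes the form*

$$p_{\tau_k}(\alpha)+\alpha\,O(\eta_k)\le W_k/F_k, \tag{3.3}$$

*uniformly in $\alpha$. Moreover $\alpha_k\ge\underline\alpha:=\rho(1-\delta_1)/(1+\tau^*)$, and*

$$\frac{F_{k+1}}{F_k}=(1-\alpha_k)^2+O(\eta_k),\qquad\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=1-\alpha_k+O(\eta_k). \tag{3.4}$$

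*The last formula also holds for $\|e_{k+1}\|/\|e_k\|$.*

**Proof.** Since $A^{-1/2}g_k=\|e_k\|(v_k+O(\varepsilon_k))$, we have

$$A^{1/2}d_k=-\|e_k\|\,\big(v_k+u_k+O(\varepsilon_k)\big). \tag{3.5}$$

This gives both ratios of norms. It also gives, for $0\le t\le1$,

$$g(x_k+td_k)^Td_k=-\|e_k\|^2\big(1-t+O(\eta_k)\big),\qquad 2\delta_2\|d_k\|^2=\|e_k\|^2\big(\tau_k+O(\eta_k)\big).$$

Integrating in $t$ and using $F_k=\frac12\|e_k\|^2(1+O(\varepsilon_k))$, we obtain

$$\frac{f(x_k+\alpha d_k)-f(x^*)}{F_k}=(1-\alpha)^2+\alpha\,O(\eta_k).$$

This proves the first formula of (3.4). Subtracting $f(x^*)$ from both sides of (1.2) and dividing by $F_k$ gives (3.3). Since $W_k/F_k\ge1$, every $\alpha\le(1-\delta_1)/(1+\tau^*)$ satisfies (3.3). Hence $\alpha_k\ge\underline\alpha$. □

**Lemma 3.4.** *If $\varepsilon_k$ is small, then*

$$E_{k+1}=P_kE_kP_k+O(\varepsilon_k). \tag{3.6}$$

*If $\eta_k$ is small and $\alpha_k<1$, then $E_{k+1}-E_k=O(\eta_k)$, and*

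$$u_{k+1}=-\frac{E_ku_k}{1-\alpha_k}+O(\omega_k),\qquad v_{k+1}^Tu_{k+1}=O(\omega_k), \tag{3.7}$$

$$v_{k+1}-v_k=-\frac{\alpha_k}{1-\alpha_k}\big(u_k-(v_k^Tu_k)v_k\big)+O(\omega_k). \tag{3.8}$$

**Proof.** Let $s=A^{1/2}s_k$ and $z=A^{-1/2}z_k$. The inverse form of (2.2) is

$$H_{k+1}=\Big(I-\frac{sz^T}{z^Ts}\Big)H_k\Big(I-\frac{zs^T}{z^Ts}\Big)+\frac{ss^T}{z^Ts}.$$

Formula (3.5) does not need $u_k$ to be small, and it shows that $\|e_{k+1}\|=O(\|e_k\|)$. So (3.1) gives $z=s+O(\varepsilon_k\|s\|)$. Hence $H_{k+1}=P_kH_kP_k+\sigma_k\sigma_k^T+O(\varepsilon_k)$, which is (3.6).

Now let $\eta_k$ be small and $\alpha_k\le\rho$. By (3.5), $\sigma_k=v_k+O(\eta_k)$. Therefore $E_k\sigma_k=O(\eta_k)$ and $P_kE_kP_k=E_k+O(\eta_k)$, which proves the bound on $E_{k+1}-E_k$.

Applying $P_k$ to (3.5) gives $P_kv_k=-P_ku_k+O(\varepsilon_k)$. Since $P_ke_{k+1}=P_ke_k$, Lemma 3.3 yields

$$P_kv_{k+1}=-\frac{P_ku_k}{1-\alpha_k}+O(\omega_k).$$

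By (3.6),

$$u_{k+1}=P_kE_kP_kv_{k+1}+O(\varepsilon_k),\qquad v_{k+1}^Tu_{k+1}=(P_kv_{k+1})^TE_k(P_kv_{k+1})+O(\varepsilon_k),$$

and (3.7) follows. Finally, $e_{k+1}$ is a positive multiple of $v_k-\frac{\alpha_k}{1-\alpha_k}u_k+O(\varepsilon_k)$. Normalizing this vector gives (3.8). □

## 4. Rate of convergence

We begin with the upper bound.

**Theorem 4.1.** *Let Assumption A hold. Every run that converges to $x^*$ satisfies $\alpha_k\ge a_M(\tau^*)$ for all large $k$, and*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le1-a_M(\tau^*). \tag{4.1}$$

*In particular, the convergence is Q-superlinear if $2\delta_2/\lambda<T_M$.*

**Proof.** By Lemmas 3.2 and 3.3, $\eta_k\to0$ and $\alpha_k$ takes finitely many values. Let $a=\liminf\alpha_k$. Then $\alpha_k\ge a$ for all large $k$, with equality infinitely often.

Suppose that $a<1$. By (3.4),

$$W_k/F_k\ge F_{k-M}/F_k\ge(1-a)^{-2M}-o(1).$$

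Whenever $\alpha_k=a$, the stepsize $a/\rho$ has been rejected. So (3.3) and $\tau_k\le\tau^*$ give $p_{\tau^*}(a/\rho)\ge(1-a)^{-2M}$. Thus $a$ is a barrier for $\tau^*$.

In every case $a\ge a_M(\tau^*)$, and (4.1) follows from (3.4). □

For $M=0$ the condition $\tau^*<T_0$ reads $\delta_2<(\frac12-\delta_1)\lambda$, as a Taylor expansion at the unit step would suggest.

To prove sharpness, we must keep a run behind a barrier forever. This requires control of the direction $v_k$, because $\tau_k$ can fall when $v_k$ turns. Let $\bar v$ be a unit eigenvector of $A$ for $\lambda$.

**Lemma 4.2.** *Let $a\in G\setminus\{1\}$ satisfy $\tau^*>t_M(a)$, and let $0<\theta<1-a$. There is $\xi>0$ with the following property. Suppose that at some index $K$,*

$$\|E_K\|<\theta,\qquad\eta_K+\|v_K-\bar v\|<\xi,\qquad F_{j+1}\ge\big((1-a)^2-\xi\big)F_j>0\quad(0\le j<K). \tag{4.2}$$

*Then the algorithm generates a run converging to $x^*$, and $\alpha_k\le a$ for all $k\ge K$.*

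**Proof.** Fix $\theta'\in(\theta,1-a)$. Let $c\ge1$ bound the constants of Lemmas 3.3 and 3.4 for $\|E_k\|\le1$.

We have $p_{\tau^*}(a/\rho)>(1-a)^{-2M}\ge p_{\tau^*}(0)$, so $p_{\tau^*}$ increases on $[a/\rho,\infty)$. Choose $\zeta>0$ so small that both lemmas apply when $\eta_k\le\zeta$, that $c\zeta<(1-a)^2$, and that

$$p_{\tau_k}(\beta)-c\zeta>\big((1-a)^2-c\zeta\big)^{-M}\quad\text{whenever }a/\rho\le\beta\le1\text{ and }\|v_k-\bar v\|\le\zeta. \tag{4.3}$$

Decreasing $\zeta$, we may also suppose that

$$q:=\max\Big\{(1-\underline\alpha+c\zeta)^\nu,\ \frac{\theta'}{1-a}+c\zeta\Big\}<1.$$

Call $k$ *regular* if $\|E_k\|\le\theta'$, $\eta_k\le\zeta$ and $\|v_k-\bar v\|\le\zeta$. For $\xi\le\zeta$ the index $K$ is regular. Suppose that $K,\dots,k$ are regular.

We claim that $\alpha_j\le a$ for $K\le j\le k$. If this holds at the indices from $K$ to $j-1$, then (3.4) and (4.2) give $W_j/F_j\le((1-a)^2-c\zeta)^{-M}$. By (3.3) and (4.3), every stepsize larger than $a$ is rejected at $j$. The claim follows by induction.

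For $K\le j\le k$, Lemma 3.3 and (3.7) now give $e_{j+1}\neq0$ and

$$\varepsilon_{j+1}\le q\varepsilon_j,\qquad\|u_{j+1}\|\le q\|u_j\|+c\varepsilon_j.$$

Hence $\sum_{j=K}^{k+1}\eta_j=O(\xi)$, uniformly in $k$. By Lemma 3.4, the increments of $E_j$ and $v_j$ are $O(\eta_j)$. So $\|E_{k+1}\|\le\theta+O(\xi)$ and $\|v_{k+1}-\bar v\|=O(\xi)$, again uniformly in $k$.

If $\xi$ is small enough, $k+1$ is therefore regular. Thus every $k\ge K$ is regular, $\alpha_k\le a$, and $\varepsilon_k\to0$. □

**Theorem 4.3.** *Let Assumption A hold, let $\tau^*=2\delta_2/\lambda>T_M$, and put $a=a_M(\tau^*)$.*

(i) *There is a nonempty open set of pairs $(x_0,B_0)$ whose runs converge to $x^*$ and satisfy $\liminf\|x_{k+1}-x^*\|/\|x_k-x^*\|\ge1-\rho$.*

(ii) *If $\tau^*\ne t_M(a)$, there is a nonempty open set of pairs $(x_0,B_0)$ for which*

$$x_k\to x^*,\qquad\alpha_k=a\ \text{ for all large }k,\qquad\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to1-a. \tag{4.4}$$

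(iii) *Let $B_0=I$, $\tau^*\ne t_M(a)$ and $\lambda\le a$. If the other $n-1$ eigenvalues of $A$ lie in $(a,2-a)$, then (4.4) holds for a nonempty open set of points $x_0$. If $f$ is quadratic, then, whatever the other eigenvalues are, (4.4) holds for $x_0=x^*+t\bar v$ with $t\ne0$ small.*

**Proof.** Apply Lemma 4.2 with $K=0$. The last condition in (4.2) is then vacuous. The other two define an open set of pairs, which contains $(x^*+t\bar v,A)$ for small $t>0$.

For (i), use the barrier at which the minimum $T_M$ is attained, and then apply (3.4). For (ii), use the barrier $a$. Lemma 4.2 gives $\alpha_k\le a$, Theorem 4.1 gives $\alpha_k\ge a$ for large $k$, and (3.4) gives the ratio.

For (iii), let $x_0\to x^*$ in such a way that $v_0\to\bar v$. Then

$$d_0=-g_0=-\lambda(x_0-x^*)+o(\|x_0-x^*\|).$$

Hence $\sigma_0\to\bar v$ and $e_1=(1-\alpha_0\lambda)e_0+o(\|e_0\|)$, where $\alpha_0\lambda\le a<1$. It follows that $v_1\to\bar v$ and $\liminf F_1/F_0\ge(1-a)^2$.

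Since $E_0=A-I$, formula (3.6) gives $E_1\to\bar P(A-I)\bar P$, where $\bar P=I-\bar v\bar v^T$. This limit annihilates $\bar v$, so $u_1\to0$. Its norm is less than $1-a$ by the hypothesis on the eigenvalues. Therefore (4.2) holds with $K=1$ and a suitable $\theta$ whenever $\|e_0\|$ and $\|v_0-\bar v\|$ are small enough. We conclude as in (ii).

Finally, let $f$ be quadratic and $x_0=x^*+t\bar v$. By induction, $g_k$, $s_k$ and $z_k$ are multiples of $\bar v$, and $\bar v$ is an eigenvector of $B_k$. So the run is that of the one-dimensional problem $\min\frac12\lambda t^2$, to which the case just proved applies. □

**Remark.** The condition $\lambda\le a$ in (iii) is automatic when $2\delta_2\le\rho(1-2\delta_1)$, which holds for the parameters used in [15]. Indeed, $\tau^*>T_0=1-2\delta_1$ then gives

$$\lambda+2\delta_2\le\frac{4\delta_2(1-\delta_1)}{1-2\delta_1}\le2\rho(1-\delta_1),$$

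and (2.6) yields $a\ge2\rho(1-\delta_1)\lambda/(\lambda+2\delta_2)\ge\lambda$. For those parameters, and apart from the values $\tau^*=t_M(a)$, the bound (4.1) is thus the exact worst case over functions with a given Hessian even when $B_0=I$.

When all curvatures are small compared with $\delta_2/(M+1)^2$, the slowdown affects every starting point and every choice of directions.

**Theorem 4.4.** *Let $f$ be bounded below, let $g$ be $\Lambda$-Lipschitz on $R^n$, and suppose that $\tau=2\delta_2/\Lambda$ satisfies $1+\tau>9(M+1)^2$. Let $\{x_k\}$ be any sequence with $f(x_0)>\inf f$ and*

$$f(x_{k+1})\le\max_{0\le j\le\min(k,M)}f(x_{k-j})-\delta_2\|x_{k+1}-x_k\|^2.$$

*Then, with $b=9(M+1)/(1+\tau)<1$,*

$$f(x_{k+1})-\inf f\ge(1-b)^2\big(f(x_k)-\inf f\big)\quad\text{for all }k.$$

**Proof.** Let $F=f-\inf f$. The standard inequality $\|g\|^2\le2\Lambda F$ shows that $\sqrt F$ is Lipschitz with constant $\sqrt{\Lambda/2}$. Hence

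$$\delta_2\|x_{k+1}-x_k\|^2\ge\tau\Big(\sqrt{F(x_{k+1})}-\sqrt{F(x_k)}\Big)^2.$$

Suppose that the assertion holds at all indices before $k$, and put $t=1-\sqrt{F(x_{k+1})/F(x_k)}$. The hypothesis on the sequence, (2.7), and the identity $(1+\tau)b=9(M+1)$ give

$$(1-t)^2+\tau t^2\le(1-b)^{-2M}\le1+7(M+1)b\le(1-b)^2+\tau b^2.$$

The function $(1-t)^2+\tau t^2$ is convex and is larger at $b$ than at $0$. It is therefore strictly increasing beyond $b$, and so $t\le b$. □

Suppose in addition that $x^*$ is a global minimizer satisfying Assumption A. Combining Theorems 4.1 and 4.4 with (2.6) and (3.4), we see that *every* run converging to $x^*$ eventually satisfies

$$\frac{2\rho(\rho M+1-\delta_1)}{1+2\delta_2/\lambda}\le\alpha_k\le\frac{9(M+1)}{1+2\delta_2/\Lambda}.$$

Both bounds grow linearly in $M$.

## 5. Convergence of the stepsizes

Each stepsize feeds back into the next $M$ tests, so one might expect the stepsizes to oscillate. We show that this requires a resonance. Let $\mathcal E$ be the countable set of those $\tau$ for which

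$$p_\tau(b_0)=\prod_{i=1}^M(1-b_i)^{-2}\quad\text{for some }b_0,\dots,b_M\in G\setminus\{1\}. \tag{5.1}$$

Put $G'=G\cap[\underline\alpha,\rho]$. Let $\mathcal E'\subset\mathcal E$ be the finite set obtained by restricting all the $b_i$ to $G'$.

The energy function in the next proof is adapted from the theory of symmetric threshold automata [5,6].

**Lemma 5.1.** *Let a run converge to $x^*$ with $\alpha_k<1$ for all large $k$. Let $J\subset(0,\infty)$ be a compact interval disjoint from $\mathcal E'$. There is an integer $N$ such that, if $k$ is large and $\tau_j\in J$ for $k\le j\le l$, then $\alpha_j$ is constant for $k+N\le j\le l$.*

**Proof.** For large $j$ we have $\alpha_j\in G'$. Put

$$w(\alpha)=-2\ln(1-\alpha),\qquad w_j=w(\alpha_j),\qquad S_j=w_{j-1}+\dots+w_{j-M}\ge0.$$

By (3.4), $F_j$ is eventually decreasing and $W_j/F_j=\exp(S_j)+o(1)$.

Fix $\tau\in J$. For each of the finitely many choices of the $b_i$ in $G'$, the difference of the two sides of (5.1) has constant sign on $J$ and is bounded away from zero there. So, for large $j$ with $\tau_j\in J$, a stepsize $\beta\in G'$ is accepted if $\ln p_\tau(\beta)<S_j$ and rejected if $\ln p_\tau(\beta)>S_j$, and equality does not occur. Since $p_\tau$ is convex and $p_\tau(0)\le\exp(S_j)$, we obtain, for $\beta\in G'$,

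$$\ln p_\tau(\beta)<S_j\ \text{ if }\beta\le\alpha_j,\qquad\ln p_\tau(\beta)>S_j\ \text{ if }\beta>\alpha_j. \tag{5.2}$$

In particular, at these indices $\alpha_j$ is a nondecreasing function of $S_j$.

Write $G'=\{\gamma_1<\dots<\gamma_m\}$, and define $\Gamma$ on $G'$ by

$$\Gamma(\gamma_1)=0,\qquad\Gamma(\gamma_i)-\Gamma(\gamma_{i-1})=\big(w(\gamma_i)-w(\gamma_{i-1})\big)\ln p_\tau(\gamma_i).$$

By (5.2), $\alpha_j$ is the unique maximizer of $w(\beta)S_j-\Gamma(\beta)$ over $G'$. Let

$$V_j=\sum_{j-M\le i<i'\le j}w_iw_{i'}-\sum_{i=j-M}^j\Gamma(\alpha_i).$$

For $k\le j\le l$ we then have

$$V_j-V_{j-1}=\big[w_jS_j-\Gamma(\alpha_j)\big]-\big[w_{j-M-1}S_j-\Gamma(\alpha_{j-M-1})\big]\ge0,$$

with equality only if $\alpha_j=\alpha_{j-M-1}$.

The energy $V_j$ takes at most $m^{M+1}$ values. Let $N=(M+1)m^{M+1}$, and suppose that $l\ge k+N$. Among $k,\dots,k+N-1$ there are $M+1$ consecutive indices at which $V_j=V_{j-1}$. At these indices $\alpha_j=\alpha_{j-M-1}$, so $S_j+w_j$ has the same value at all of them.

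If two of these indices had $w_j<w_{j'}$, we would get $S_j>S_{j'}$ and hence $\alpha_j\ge\alpha_{j'}$, a contradiction. So these $M+1$ stepsizes are equal. The next value of $S_j$ therefore repeats the last one, and by induction the stepsize stays the same up to index $l$. □

**Theorem 5.2.** *Let Assumption A hold, and let a run converge to $x^*$.*

(i) *If $M\ge1$, then either $\alpha_k=1$ for all large $k$, or $\alpha_k<1$ for all large $k$.*

(ii) *Let $M\ge0$, and let $\alpha_k<1$ for all large $k$. Then the ordered eigenvalues of $B_k^{-1}A$ converge. Suppose that neither of the following resonances occurs:*

- *one of these eigenvalues converges to a point of $G\setminus\{1\}$;*
- *$\tau_k$ converges to a point of $\mathcal E$.*

*Then $\alpha_k$ is eventually equal to a constant $\rho^i$ with $i\ge1$, and $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to1-\rho^i$.*

**Proof.** (i) As in [12], one unit step makes room for the next. If $\alpha_k=1$, then $F_{k+1}/F_k=O(\eta_k)$ by (3.4). For large $k$ this gives $W_{k+1}/F_{k+1}\ge F_k/F_{k+1}>p_{\tau^*}(1)+1$. Hence $\alpha_{k+1}=1$ by (3.3).

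(ii) By Cauchy's interlacing theorem, the positive part of the $i$th largest eigenvalue of $P_kE_kP_k$ is at most that of $E_k$. The same is true with $-E_k$ in place of $E_k$. By (3.6), these nonnegative quantities increase by at most $O(\varepsilon_k)$ in passing from $E_k$ to $E_{k+1}$. Since $\sum\varepsilon_k<\infty$, they converge. So do the eigenvalues of $H_k$, which is similar to $B_k^{-1}A$.

We show next that $\sum\omega_k<\infty$. In the Frobenius norm, (3.6) gives

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_k\sigma_k\|^2+O(\varepsilon_k),$$

so $\sum\|E_k\sigma_k\|^2<\infty$. By (3.5), $\sigma_k$ is the normalization of $H_kv_k+O(\varepsilon_k)$. Since $E_kH_kv_k=H_ku_k$ and $H_k^{-1}$ is bounded, $\|u_k\|=O(\|E_k\sigma_k\|+\varepsilon_k)$. Thus $\sum\omega_k<\infty$.

We now bound the change of $v_k$ while the stepsize equals a fixed $\alpha\in G'$. As the first resonance is excluded, the matrices $Q_k=\alpha(H_k-\alpha I)^{-1}$ exist and are bounded for large $k$. By Lemma 3.4, $Q_{k+1}-Q_k=O(\eta_k)$. If $\alpha_k=\alpha$, then (3.7) and (3.8) give

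$$u_{k+1}-u_k=-\frac{(H_k-\alpha I)u_k}{1-\alpha}+O(\omega_k),\qquad v_{k+1}-v_k=-\frac{\alpha u_k}{1-\alpha}+O(\omega_{k-1}+\omega_k).$$

Since $(Q_{k+1}-Q_k)u_{k+1}=O(\eta_k^2)=O(\omega_k)$, it follows that

$$v_{k+1}-v_k=Q_{k+1}u_{k+1}-Q_ku_k+O(\omega_{k-1}+\omega_k).$$

This telescopes. If $\alpha_k=\dots=\alpha_{l-1}$, then

$$\|v_l-v_k\|=O\Big(\|u_k\|+\|u_l\|+\sum_{j\ge k-1}\omega_j\Big), \tag{5.3}$$

and the right-hand side tends to zero as $k\to\infty$, uniformly in $l>k$.

Suppose that $\tau_k$ does not converge. Choose a compact interval $J$ of length $|J|>0$ that lies strictly between $\liminf\tau_k$ and $\limsup\tau_k$ and avoids $\mathcal E'$. By (3.8), $\tau_{k+1}-\tau_k\to0$. So there are arbitrarily late stretches $k\le j\le l$ on which $\tau_j\in J$ and $|\tau_l-\tau_k|\ge|J|/2$. The first $N$ steps of such a stretch change $\tau_j$ by $o(1)$. By Lemma 5.1 and (5.3), so do all the remaining steps together. This is a contradiction.

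Hence $\tau_k$ converges. Its limit is positive, and by hypothesis it is not in $\mathcal E$. Lemma 5.1, applied to a small interval around the limit, shows that $\alpha_k$ is eventually constant. The last assertion follows from (3.4). □

## 6. Numerical illustration

We report no new runs. Instead we evaluate (2.5) for the parameters of [15], namely $\delta_1=\delta_2=0.1$ and $\rho=0.4$. By Theorem 4.1, convergence to $x^*$ is superlinear when $\lambda$ exceeds $2\delta_2/T_M$.

Table 1. Thresholds for the parameters of [15] (rounded)

| $M$ | 0 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $T_M$ | 0.8 | 2.58 | 7.52 | 15.04 | 32.98 | 117.8 |
| $2\delta_2/T_M$ | 0.25 | 0.0776 | 0.0266 | 0.0133 | 0.00606 | 0.00170 |

Consider the discrete boundary value problem of [11], which we take to be the problem "bv" of [15]. With $h=1/(n+1)$ and $x^{(0)}=x^{(n+1)}=0$, the objective is the sum of the squares of

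$$2x^{(i)}-x^{(i-1)}-x^{(i+1)}+\tfrac12h^2\chi_i^3,\qquad\chi_i=x^{(i)}+ih+1,\quad1\le i\le n.$$

These residuals vanish at the solution. The discrete maximum principle gives first $0\le\chi_i\le2$, and then $\chi_i\ge1+ih-2ih(1-ih)\ge\frac78$. The Hessian there is $2D^2$, where

$$D=\mathrm{tridiag}(-1,2,-1)+\tfrac32h^2\,\mathrm{diag}(\chi_i^2).$$

Therefore

$$4\sin^2(\pi h/2)+1.14h^2\le\sqrt{\lambda/2}\le4\sin^2(\pi h/2)+6h^2.$$

Table 2 places the resulting bounds on $\tau^*$ beside the published counts.

Table 2. Iterations/function evaluations reported in [15] for "bv"

| $n$ | $\tau^*$ | Position | $M=0$ | $M=3$ | $M=5$ |
|---|---|---|---|---|---|
| 10 | between 5.8 and 12.3 | $T_0<\tau^*<T_3$ | 60/175 | 19/37 | 19/35 |
| 50 | above 2600 | $\tau^*>T_5$ | failure | 2414/17944 | 2025/14756 |

For $n=10$, the memory $M=3$ is already past the threshold, and $M=5$ saves no further iterations. For $n=50$, all three memories fall far short of it, and all three runs are slow or fail. Our theorems are asymptotic and these runs stop at a finite tolerance, so the agreement is only an illustration.

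## 7. Conclusions

Under Assumption A, the quadratic term in (1.2) can reduce the MBFGS method to linear convergence. A memory of order $\sqrt{\delta_2/\lambda}$ is necessary and sufficient to prevent this for all initial data. Outside a discrete set of values of $\delta_2/\lambda$, the worst Q-factor is exactly $1-a_M(2\delta_2/\lambda)$. Multiplying $f$ by a constant multiplies $\lambda$ by the same constant, so no fixed pair $(M,\delta_2)$ with $\delta_2>0$ guarantees superlinear convergence for all scalings of a problem.

Three points remain open. We have not determined the exact factor at the excluded values. We have not shown that the resonant runs of Theorem 5.2 arise only from a null set of initial data. For $B_0=I$, we have shown that the exact factor is attained on an open set of starting points only under the eigenvalue conditions of Theorem 4.3(iii).
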